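# Graphon-tuple filters and approximate polynomial identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-tuple neural networks process several graphs on one vertex set through filters that are noncommutative polynomials in the shift operators. Velasco, O'Hare, Rychtenberg and Villar control their stability and transferability by *expansion constants*, which are weighted $\ell^1$ norms of the filter coefficients.

We determine how far these constants can be improved for filters of degree $d$. For one graphon, and for arbitrary nonexpansive graph-tuples, the possible gain is at most exponential in $d$. For tuples of two or more graphons, the largest possible gain is $d^{d/4+o(d)}$. We construct explicit filters that achieve it, and we use characters of the symmetric group to prove that no filter exceeds it.

The same exponent determines the effective number of parameters of a graphon-tuple filter. It also measures the loss in passing from graphon stability to stability on sparse graphs.

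## 1 Introduction

Graph neural networks are useful partly because their outputs vary little when the graph is perturbed or replaced by a similar graph of another size. Graphons make both properties precise [14, 20]. When several graphs share a vertex set, the natural filters are polynomials in non-commuting shift operators [16]. Velasco, O'Hare, Rychtenberg and Villar [21] proved operator-norm perturbation inequalities for the resulting graph-tuple neural networks, and deduced that all of them transfer along sequences converging to a graphon-tuple.

Their bounds depend on a filter only through its expansion constants, which their training procedure constrains. They expect the bounds to be reasonably tight, and support this with filters having nonnegative coefficients [21, Remark 13] and with experiments in degree three. For a single graph, the tightness of related bounds was studied experimentally in [11].

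Our goal is to find the largest ratio between the expansion constants and the optimal constants on graphon-tuples. The closest earlier work concerns exact polynomial identities. Navascués and Vértesi [15], who also credit Werner, show that filters of degree $d$ have only polynomially many degrees of freedom on matrices of fixed size. Pascoe [17] multiplies identities of matrix algebras to obtain an entire noncommutative function that is unbounded on the row ball. Graphon-tuples, however, can have infinite rank and satisfy no exact identity. In the other direction, coefficient inequalities such as those in [2, 7] take a supremum over all contractions, where the effect studied here is absent. To our knowledge, neither a superexponential gap for graphon-tuples nor its order was previously known.

**Our contributions.** Our main result is that the largest ratio is $d^{d/4+o(d)}$, both for signal perturbations and for graph perturbations (Theorem 1). The construction turns identities of matrix algebras into approximate identities of Hilbert–Schmidt operators. The converse adapts the transposition of Young diagrams behind Razmyslov's bound in the Nagata–Higman theorem [19]. The two halves can be viewed as analytic counterparts of the quadratic bounds of Kuzmin [12] and Razmyslov for that theorem.

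We then find, to leading exponential order, how many parameters are needed to reproduce all filters to a given accuracy on all graphon-tuples (Theorem 4). Finally, we determine the exponent of the rescaling under which graphon-tuples control sparse graph-tuples (Corollary 5).

## 2 Preliminary definitions

Unless stated otherwise, $k\ge2$ is fixed, and implicit constants may depend on $k$. We write $h=\sum_\alpha c_\alpha X^\alpha$ for an element of $\mathbb R\langle X_1,\dots,X_k\rangle$, where $\alpha$ runs over words. The homogeneous polynomials of degree $d$ form a space $\mathcal H_d$ of dimension $k^d$.

**Graph-tuples and graphon-tuples.** A *graph-tuple* is given by $k$ symmetric matrices of the same size with entries in $[0,1]$. It is *nonexpansive* if each has operator norm at most one.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its integral operator $T_W$ on $L^2([0,1])$ has Hilbert–Schmidt norm $\|T_W\|_{\rm HS}\le1$. For $k$-tuples of graphons put
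$$\operatorname{dist}(\vec W,\vec Z)=\max_j\|T_{W_j}-T_{Z_j}\|_{\rm op}.$$

**Expansion constants and optimal constants.** Let
$$C(h)=\sum_\alpha|c_\alpha|,\qquad C'(h)=\sum_\alpha|\alpha|\,|c_\alpha|.$$
In the notation of [21], $C'=\sum_jC_j$. With $\sigma$ the ReLU, [21, Theorem 1] gives
$$\|\sigma(h(T_{\vec W})f)-\sigma(h(T_{\vec Z})g)\|\le C(h)\|f-g\|+C'(h)\min(\|f\|,\|g\|)\operatorname{dist}(\vec W,\vec Z).\tag{1}$$
The transferability inequality [21, Theorem 7] comes from taking $\vec Z$ to be induced by a graph-tuple. Define the *optimal constants*
$$K(h)=\sup_{\vec W}\|h(T_{\vec W})\|_{\rm op},\qquad K'(h)=\sup_{\operatorname{dist}(\vec W,\vec Z)>0}\frac{\|h(T_{\vec W})-h(T_{\vec Z})\|_{\rm op}}{\operatorname{dist}(\vec W,\vec Z)}.$$
By the triangle inequality, (1) remains true with $K,K'$ in place of $C,C'$. Since $u=\sigma(u)-\sigma(-u)$, any valid constants are at least $K/2$ and $K'/2$. Thus $C/K$ and $C'/K'$ measure how much (1) can be improved.

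## 3 Optimal perturbation inequalities

Our main result bounds both ratios. The proof is in Appendix B.

**Theorem 1.** *There are constants $\kappa_1,\kappa_2>0$, depending only on $k$, such that the following hold for all sufficiently large $d$.*

1. *Every polynomial $h$ of degree at most $d$ satisfies*
$$C(h)\le(\kappa_2\,d\log^2d)^{d/4}K(h),\qquad C'(h)\le(\kappa_2\,d\log^2d)^{d/4}K'(h).$$
2. *There is an explicit nonzero $h\in\mathcal H_d$, with integer coefficients and involving only $X_1,X_2$, such that*
$$K(h)\le K'(h)\le(\kappa_1\,d\log\log d)^{-d/4}.$$

*In part 2 we have $C'(h)\ge C(h)\ge1$. Hence the suprema of $C/K$ and of $C'/K'$, over nonconstant filters of degree at most $d$, both equal $d^{d/4+o(d)}$.*

For a layer with $A$ input features, the constants of [21] are sums of $A$ single-filter constants. Feeding one feature at a time shows that part 1 extends to such layers with an extra factor $2A$.

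The exponent $1/4$ already appears in a short example, the classical identity of algebraicity [6].

**Example 2.** Summing over the permutations of $\{0,\dots,n\}$, let
$$v_n=\sum_\pi\operatorname{sgn}(\pi)\,X_1^{\pi(0)}X_2X_1^{\pi(1)}X_2\cdots X_2X_1^{\pi(n)}.$$
Its degree is $d=n(n+3)/2$, and $C(v_n)=(n+1)!$. In an eigenbasis of $T_{W_1}$, each walk is weighted by the Vandermonde determinant of the eigenvalues it visits. A walk therefore contributes only if it visits $n+1$ different eigenvalues, and most of these have size $O(n^{-1/2})$. In Appendix B.3 we deduce
$$K(v_n)\le(2e/\sqrt n)^{n(n+1)/2}=e^{O(d)}d^{-d/4}.$$

Theorem 1(2) improves on this estimate by combining many scales. In particular, the factor $\log^2d$ in part 1 cannot be replaced by a constant.

A superexponential gain requires both several graphs and the restriction to graphons.

**Proposition 3.** *Let $h$ have degree at most $d$. If $k=1$, then $C(h)\le(d+1)7^dK(h)$. For every $k$,*
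$$C(h)\le(d+1)(14k)^d\sup_{\vec S}\|h(\vec S)\|_{\rm op},$$
*where $\vec S$ ranges over nonexpansive graph-tuples.*

## 4 The effective number of parameters

Filters that nearly vanish on graphon-tuples fill most of the dimensions of $\mathcal H_d$. To make this precise, let $D(d,\varepsilon)$ be the least dimension of a subspace $\mathcal M\subseteq\mathcal H_d$ such that every $h\in\mathcal H_d$ has some $g\in\mathcal M$ with
$$K(h-g)\le\varepsilon\,C(h).$$
This is the number of linear parameters needed to reproduce every filter with $C(h)\le1$, to accuracy $\varepsilon$, on all graphon-tuples at once.

**Theorem 4.** *For every fixed $\theta>0$,*
$$D\big(d,\,d^{-\theta d/4}\big)=k^{\min(\theta,1)\,d+o(d)}.$$
*In particular, $D(d,\delta^d)=k^{o(d)}$ for every fixed $\delta\in(0,1)$.*

So at any exponential accuracy, subexponentially many parameters do the work of all $k^d$.

## 5 From graphon-tuples to sparse graph-tuples

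The expansion constants also apply to sparse nonexpansive graph-tuples. One may ask whether $K$ does too after a change of normalization. Dividing adjacency matrices on $n$ vertices by $pn$ instead of $n$ multiplies the limit operators by $1/p$. Accordingly, let $\rho_d$ be the least $\rho>0$ such that
$$\|h(\vec S)\|_{\rm op}\le\sup_{\vec W}\|h(\rho\,T_{\vec W})\|_{\rm op}\tag{2}$$
for all $h\in\mathcal H_d$ and all nonexpansive graph-tuples $\vec S$.

**Corollary 5.** *For all sufficiently large $d$,*
$$\tfrac12(\kappa_1d\log\log d)^{1/4}\le\rho_d\le(\kappa_2d\log^2d)^{1/4}.$$
*The lower bound is witnessed by two weighted graphs whose union is a path on $d+1$ vertices. If the matrices $S_j$ commute, then (2) holds with $\rho=2$ in every degree.*

## 6 Conclusions

On graphon-tuples, the one-layer constants of [21] can be improved by a factor as large as $d^{d/4+o(d)}$, and by no more. The superexponential part of this gain is lost on sparse graph-tuples.

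Our estimates are asymptotic in the degree, so they do not conflict with the experiments of [21]. We have not determined the slowly growing factor in Theorem 1, which lies between $\log\log d$ and $\log^2d$, nor the optimal dependence on $k$.

## Appendix A. Classical facts

**(F1) Bernstein's inequality** [4]. A polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$ is bounded at $u\in\mathbb C$ by $\max_\pm|u\pm\sqrt{u^2-1}|^d$. Taking $u=2z-1$ and using Cauchy's estimate on $|z|=1$, such a polynomial bounded by $1$ on $[0,1]$ has coefficients of modulus at most $7^d$.

**(F2) The Amitsur–Levitzki theorem** [1]. The polynomial $\mathrm{St}_m=\sum_\pi\operatorname{sgn}(\pi)Y_{\pi(1)}\cdots Y_{\pi(m)}$ vanishes on $n\times n$ matrices if $m\ge2n$.

**(F3) Carleman's inequality** [9]. For $y_i\ge0$ we have $\sum_n(y_1\cdots y_n)^{1/n}\le e\sum_ny_n$.

**(F4) Characters of the symmetric group $\mathfrak S_N$** [8, 13]. There are at most $2^N$ partitions $\lambda$ of $N$. The irreducible character $\chi^\lambda$ comes from a real orthogonal representation of dimension $f^\lambda$, and $N!/f^\lambda$ is the product of the hook lengths of $\lambda$. The transposed partition $\lambda'$ has character $\operatorname{sgn}\cdot\chi^\lambda$. For $\tau\in\mathfrak S_N$,
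$$\sum_\lambda f^\lambda\chi^\lambda(\tau)=N!\,1_{\tau=\mathrm{id}},\qquad \sum_{\substack{i:[N]\to[N]\\ i\circ\tau=i}}\ \prod_{t=1}^Ny_{i(t)}=\sum_\lambda\chi^\lambda(\tau)s_\lambda(y).$$
For $y\ge0$, the Schur polynomials satisfy $s_\lambda(y)\ge\prod_iy_i^{\lambda_i}$.

**(F5) The Krein–Krasnosel'skii–Milman theorem** [10, Lemma IV.2.3]. If $\mathcal E,\mathcal M$ are subspaces of a finite-dimensional normed space and $\dim\mathcal E>\dim\mathcal M$, then some nonzero $h\in\mathcal E$ has distance exactly $\|h\|$ from $\mathcal M$.

## Appendix B. Proofs

### B.1 Comparison with Hilbert–Schmidt operators

Let $K_{\rm HS}(h)$ be the supremum of $\|h(\vec A)\|_{\rm op}$ over tuples of complex matrices, of any size, with $\|A_j\|_{\rm HS}\le1$. It is at most $C(h)$.

A Hilbert–Schmidt operator is the norm limit of its finite-dimensional compressions. Hence $K_{\rm HS}$ also bounds $h$ on such operators, and $K\le K_{\rm HS}$. For the same reason, to bound $K(h)$ from above it suffices to treat real symmetric matrices with $\|T_j\|_{\rm HS}\le1$. We call these tuples *admissible*, and pad them with zeros when a larger size is needed.

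The first inequality below is of Grothendieck type (compare [3, 18]). Its proof uses the fourth-moment bootstrap familiar from that subject.

**Lemma 6.** *For $h\in\mathcal H_d$ with $d\ge1$,*
$$16^{-d}K_{\rm HS}(h)\le K(h)\le K'(h)\le(2\sqrt k)^dK_{\rm HS}(h).$$

*Proof.* Let $K_\infty(h)$ be the supremum of $\|h(T_{\vec U})\|_{\rm op}$ over complex kernels $|U_j|\le1$ on finite uniform probability spaces. Let $\Omega$ be the set of cube roots of unity, with the uniform measure.

*Step 1: $K_{\rm HS}\le2^dK_\infty$.* Given $n\times n$ matrices with $\|A_j\|_{\rm HS}\le1$, define kernels on $\Omega^n$ by
$$U_j(x,y)=\sum_{a,b}A_j(a,b)\,x_a\overline{y_b}.$$
The coordinate functions are orthonormal, and $T_{U_j}$ acts on their span as $A_j$. Hence $\|h(\vec A)\|_{\rm op}\le\|h(T_{\vec U})\|_{\rm op}$.

Direct expansion gives $\mathbb E|\sum_av_ax_a|^4\le2\|v\|_2^4$. Apply this in $x$, then use Minkowski's inequality and apply it in $y$. The result is $\mathbb E|U_j|^4\le4$.

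Put $U_j^z=U_j|U_j|^{2z-1}$, with value zero where $U_j=0$. If $\operatorname{Re}z=0$, then $|U_j^z|\le1$. If $\operatorname{Re}z=1$, then $\|T_{U_j^z}\|_{\rm HS}\le2$. The three-lines theorem at $z=1/2$ gives
$$\|h(\vec A)\|_{\rm op}^2\le K_\infty(h)\cdot2^dK_{\rm HS}(h).$$
Take the supremum over $\vec A$.

*Step 2: $K_\infty\le8^dK$.* Given kernels $|U_j|\le1$ on $V$, define symmetric complex kernels on $V\times\Omega$ by
$$\widetilde U_j((x,s),(y,t))=U_j(x,y)\,s\bar t+U_j(y,x)\,t\bar s.$$
Since $\mathbb E\,t^2=0$, the operator $T_{\widetilde U_j}$ maps $f(y)t$ to $(T_{U_j}f)(x)s$. So $\|h(T_{\vec U})\|_{\rm op}\le\|h(T_{\widetilde U})\|_{\rm op}$.

For $|z|=1$, the kernels
$$W_{j,z}=\tfrac12+\tfrac18\Big(z\widetilde U_j+z^{-1}\overline{\widetilde U_j}\Big)$$
are symmetric with values in $[0,1]$, so they define step graphons. The coefficient of $z^d$ in $h(T_{\vec W_z})$ is $8^{-d}h(T_{\widetilde U})$. Averaging over the circle shows that its norm is at most $K(h)$.

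*Step 3: the remaining inequalities.* Taking $\vec Z=0$ gives $K\le K'$.

For the last inequality, let $\vec A$ lie on the segment from $T_{\vec Z}$ to $T_{\vec W}$, and put $E_j=(T_{W_j}-T_{Z_j})/\operatorname{dist}(\vec W,\vec Z)$. Fix a unit vector $f$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $X^\beta(\vec A)f$ with $|\beta|<d$. Its rank is at most $k^d$.

The derivative $Dh(\vec A)[\vec E]f$ is unchanged if each $E_j$ is replaced by $E_j\Pi$. The operators $B_j=k^{-d/2}E_j\Pi$ satisfy $\|B_j\|_{\rm HS}\le1$. Cauchy's estimate for $h(\vec A+z\vec B)$ on $|z|=1$ therefore gives
$$\|Dh(\vec A)[\vec E]f\|\le k^{d/2}2^dK_{\rm HS}(h).$$
Integrate along the segment. ∎

### B.2 Proof of Theorem 1, part 1

The next lemma tests every filter on one Gaussian ensemble. Its second moment is a nonnegative combination of Schur polynomials, with weights that are invariant under transposition.

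**Lemma 7.** *Let $h\in\mathcal H_d$ have coefficient vector $c$. Put $N=d+1$ and $\Lambda=1+\log N$. Then*
$$\|c\|_2^2\le(k+1)N\,\big(8e^5\Lambda\sqrt N\big)^N\,K_{\rm HS}(h)^2.$$

*Proof.* Put $x_i=N^{-1/2}$ for $i\le\sqrt N$, and $x_i=1/(i\Lambda)$ for $\sqrt N<i\le N$. Then $x_i\le N^{-1/2}$ and $\sum_ix_i\le2$.

Let $\Gamma_0,\dots,\Gamma_k$ be $N\times N$ matrices whose entries are independent standard complex Gaussians. Define
$$A_j(a,b)=\sqrt{x_ax_b}\,\Gamma_j(a,b),\qquad F=\operatorname{tr}\big(A_0\,h(A_1,\dots,A_k)\big).$$

*Step 1: an upper bound on $\mathbb E|F|^2$.* By Cauchy–Schwarz and homogeneity,
$$|F|^2\le N\,K_{\rm HS}(h)^2\max_j\|A_j\|_{\rm HS}^{2N}.$$
Let $Y=\|A_j\|_{\rm HS}^2$. We have $Y\le e^{Y/2}$, and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$. Thus
$$\mathbb EY^N\le\mathbb Ee^{NY/2}=\prod_{a,b}\big(1-\tfrac N2x_ax_b\big)^{-1}\le e^{4N},$$
and so
$$\mathbb E|F|^2\le(k+1)Ne^{4N}K_{\rm HS}(h)^2.\tag{3}$$

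*Step 2: a character expansion.* For a word $w:[N]\to\{0,\dots,k\}$, put $c_w=c_\alpha$ if $w=0\alpha$ with $\alpha\in[k]^d$, and $c_w=0$ otherwise. Let $\gamma\in\mathfrak S_N$ be the cycle $t\mapsto t+1$. Then
$$F=\sum_wc_w\sum_{i:[N]\to[N]}\ \prod_tx_{i(t)}\,\Gamma_{w(t)}\big(i(t),i(\gamma t)\big).$$
By Wick's formula, a term $(w,i)$ of $F$ and a term $(w',i')$ of $\overline F$ contribute once for each $\pi\in\mathfrak S_N$ with
$$w'\pi=w,\qquad i'\pi=i,\qquad i'\gamma\pi=i\gamma.$$
These conditions determine $w'$ and $i'$. They also require $i$ to be invariant under $\tau_\pi=\pi^{-1}\gamma\pi\gamma^{-1}$. Put $a(\pi)=\sum_wc_wc_{w\pi^{-1}}$. By (F4),
$$\mathbb E|F|^2=\sum_\lambda Q_\lambda\,s_\lambda(x_1^2,\dots,x_N^2),\qquad Q_\lambda=\sum_\pi a(\pi)\chi^\lambda(\tau_\pi).$$
The weights have three properties.

- **$Q_\lambda\ge0$.** Let $R$ be the orthogonal representation with character $\chi^\lambda$. Let $\mathfrak S_N$ act on coefficient vectors by permuting positions, and on matrices by conjugation through $R$. For $v=c\otimes R(\gamma)$ we have $a(\pi)\chi^\lambda(\tau_\pi)=\langle v,\pi v\rangle$. So $Q_\lambda/N!$ is the squared norm of the invariant part of $v$.
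- **$Q_{\lambda'}=Q_\lambda$.** The commutator $\tau_\pi$ is an even permutation.
- **$\sum_\lambda f^\lambda Q_\lambda=N!\,\|c\|_2^2$.** By (F4), only permutations commuting with $\gamma$ contribute, and these are the powers of $\gamma$. A nontrivial power moves the unique letter $0$, so it has $a(\pi)=0$.

By the third property, some $\lambda$ has $Q_\lambda\ge2^{-N}\|c\|_2^2\,N!/f^\lambda$. By the first two, $\mathbb E|F|^2\ge Q_\lambda\sqrt{s_\lambda s_{\lambda'}}$. Therefore
$$\mathbb E|F|^2\ge2^{-N}\|c\|_2^2\prod_{(i,j)\in\lambda}\operatorname{hook}(i,j)\,x_ix_j.\tag{4}$$

*Step 3: estimating the product.* In a row with $\lambda_i\ge i$, the hooks of the cells with $j\ge i$ have product at least
$$(\lambda_i-i+1)!=\binom{\lambda_i}{i-1}^{-1}\prod_{j=i}^{\lambda_i}j\ \ge\ 2^{-\lambda_i}\prod_{j=i}^{\lambda_i}j.$$
Likewise, in a column with $\lambda'_j>j$, the hooks of the cells with $i>j$ have product at least $(\lambda_j'-j)!\ge2^{-\lambda'_j}\prod_{i=j+1}^{\lambda'_j}i$. Hence
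$$\prod\operatorname{hook}(i,j)\ge4^{-N}\prod\max(i,j).$$

Every cell has $ij\le N$, so $\min(i,j)\le\sqrt N$. It follows that
$$\max(i,j)\,x_ix_j\ge\frac1{\Lambda\sqrt N}\min\Big(1,\frac{\max(i,j)}{\sqrt N}\Big).$$
The last factor differs from $1$ only if $i,j\le r:=\lfloor\sqrt N\rfloor$. Its product over all cells is therefore at least
$$\prod_{i,j\le r}\frac i{\sqrt N}=\Big(\frac{r!}{N^{r/2}}\Big)^r\ge e^{-r\sqrt N}\ge e^{-N}.$$
So (4) gives $\mathbb E|F|^2\ge(8e\Lambda\sqrt N)^{-N}\|c\|_2^2$. Compare this with (3). ∎

*Proof of Theorem 1(1).* Write $h=\sum_{m\le d}h_m$ with $h_m\in\mathcal H_m$. Apply (F1) to the matrix coefficients of $h(tT_{\vec W})$, for $t\in[0,1]$. This gives $K(h_m)\le7^dK(h)$.

By Cauchy–Schwarz, $C(h_m)$ is at most $k^{m/2}$ times the $\ell^2$ norm of the coefficients of $h_m$. Lemmas 6 and 7 then give
$$C(h_m)\le e^{O(d)}(d\log^2d)^{d/4}K(h_m)\qquad(0\le m\le d).$$
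Summing over $m$ proves the first inequality.

For the second, apply the first to $h-h_0$. We have $C'(h)\le d\,C(h-h_0)$, and taking $\vec Z=0$ shows $K(h-h_0)\le K'(h)$. ∎

### B.3 Proof of Theorem 1, part 2

Fix an admissible tuple $\vec T$. Work in an orthonormal eigenbasis of $T_1$, with eigenvalues $|\mu_1|\ge|\mu_2|\ge\cdots$. Since $\sum_i\mu_i^2\le1$, we have $|\mu_i|\le i^{-1/2}$.

Write $\Delta$ for the Vandermonde determinant. For any indices $i_0,\dots,i_n$,
$$|\Delta(\mu_{i_0},\dots,\mu_{i_n})|\le(2e/\sqrt n)^{n(n+1)/2}.\tag{5}$$
Indeed, the left side vanishes if an index repeats. Otherwise, after sorting the indices, it is at most
$$\prod_{1\le s<t\le n+1}2s^{-1/2}=2^{n(n+1)/2}\prod_{t=1}^n(t!)^{-1/2},$$
and $t!\ge n^te^{-n}$.

Taking entrywise absolute values preserves the Hilbert–Schmidt norm. So for unit vectors $\xi,\zeta$ and matrices with $\|U_t\|_{\rm HS}\le1$,
$$\sum_{i_0,\dots,i_m}\big|\xi_{i_0}U_1(i_0,i_1)\cdots U_m(i_{m-1},i_m)\zeta_{i_m}\big|\le1.\tag{6}$$
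The bound in Example 2 follows from (5) and (6), because
$$\langle\xi,v_n(\vec T)\zeta\rangle=\sum_{i_0,\dots,i_n}\Delta(\mu_{i_0},\dots,\mu_{i_n})\,\xi_{i_0}T_2(i_0,i_1)\cdots T_2(i_{n-1},i_n)\zeta_{i_n}.$$

We next build filters that depend on two separate parts of the spectrum. Let $\nu(n)=|\mu_1\cdots\mu_n|^{1/n}$, which is nonincreasing in $n$.

**Lemma 8.** *Let $a,r$ be positive integers with $a\mid r$, and let $\ell\ge0$ be an integer. Put $p=2r(2a-1)$ and $q=2r\ell$. There is a nonzero homogeneous $g\in\mathbb Z\langle X_1,X_2\rangle$, of degree $p+q+(2r-1)(1+\lceil\log_22r\rceil)$, such that every admissible $\vec T$ satisfies*
$$\|g(\vec T)\|_{\rm op}\le((2r)!)^2\,(2e/\sqrt a)^p\,\big(\nu(a)\nu(r)\big)^{q/2}.$$

*Proof.* In commuting variables $y_1,\dots,y_{2r}$, define
$$\psi=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Delta(y_B)^2,\qquad\phi=(y_1\cdots y_{2r})^\ell\,\psi=\sum_{\mathbf n}\phi_{\mathbf n}y^{\mathbf n}.$$
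Here $\mathcal P$ runs over the partitions of $[2r]$ into $r/a$ blocks of size $2a$. The polynomial $\psi$ is the Read–Rezayi polynomial, in the form given in [5]. It is nonzero and symmetric of degree $p$. By the pigeonhole principle, it vanishes when more than $r/a$ variables coincide.

Let $m=2r-1$. Choose distinct words $u_1,\dots,u_m$ in $X_1,X_2$, each of length $1+\lceil\log_22r\rceil$ and beginning with $X_2$. Put
$$g=\sum_{\pi\in\mathfrak S_m}\operatorname{sgn}(\pi)\sum_{\mathbf n}\phi_{\mathbf n}\,X_1^{n_1}u_{\pi(1)}X_1^{n_2}\cdots u_{\pi(m)}X_1^{n_{2r}}.$$
Reading a monomial from the left recovers $(\pi,\mathbf n)$, so $g\ne0$.

Let $U_t=u_t(\vec T)$, so that $\|U_t\|_{\rm HS}\le1$. For unit vectors $\xi,\zeta$,
$$\langle\xi,g(\vec T)\zeta\rangle=\sum_{i_1,\dots,i_{2r}}\phi(\mu_{i_1},\dots,\mu_{i_{2r}})\sum_\pi\operatorname{sgn}(\pi)\,\xi_{i_1}\prod_{t=1}^mU_{\pi(t)}(i_t,i_{t+1})\,\zeta_{i_{2r}}.$$
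Group the sequences $(i_t)$ by their multiset of values. The factor $\phi$ is constant on each group.

Consider a group whose set of values is $I$, and let $Z=\operatorname{diag}(z_i)_{i\in I}$. After removing the factor $\phi$, the sum over the group is the coefficient of $\prod_tz_{i_t}$ in
$$\xi_I^{\mathsf T}\,\mathrm{St}_m(ZU_1^I,\dots,ZU_m^I)\,Z\,\zeta_I,$$
where matrices and vectors are restricted to $I$. By (F2), this is zero if $|I|\le r-1$.

We may therefore keep only sequences with at least $r$ distinct values, none occurring more than $r/a$ times. In such a sequence, choose $r$ positions carrying distinct values. The product of $|\mu_{i_t}|$ over these positions is at most $\nu(r)^r$. Over the other $r$ positions it is at most $\prod_{i\le a}|\mu_i|^{r/a}=\nu(a)^r$.

By (5), $|\psi|\le(2r)!\,(2e/\sqrt a)^p$ at every such sequence. Applying (6) to each of the $m!$ permutations finishes the proof. ∎

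*Proof of Theorem 1(2).* We multiply filters from Lemma 8 that use different parts of the spectrum, so that they must share the bound $\sum_i\mu_i^2\le1$. Let $d$ be large, and put
$$M=\lfloor\tfrac1{10}\log_2d\rfloor,\qquad H=\sum_{s=1}^M\frac1s\sim\log\log d,\qquad w_s=\frac1{sH}\quad(1\le s\le M).$$
Then $\sum_sw_s=1$.

Let $b_s$ be the largest power of two not exceeding $\sqrt{d/H}/(4s)$. Put $a_s=4^{-s}b_s$ and $r_s=4^sb_s$. Since $b_s/2\le b_{s+1}\le b_s$ and $4^M\le d^{1/5}$, these are powers of two with
$$1\le a_M<\dots<a_1<r_1<\dots<r_M\le d^{0.7}.$$

Apply Lemma 8 to $(a_s,r_s)$, obtaining $g_s,p_s,q_s$. We have
$$p_s\le4b_s^2\le\frac d{4s^2H}\le\frac{w_sd}4.$$
So we can take the largest $\ell\ge0$ for which $\deg g_s\le w_sd$. With this choice,
$$w_sd-d^{0.8}\le p_s+q_s\le w_sd.$$
Let $h=g_1\cdots g_MX_1^t$, with $t$ chosen to make the degree $d$. It has integer coefficients, and it is nonzero because the free algebra has no zero divisors.

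Put $\beta_s=a_s\nu(a_s)^2+r_s\nu(r_s)^2$. Since $a_sr_s=b_s^2$, we have $\nu(a_s)\nu(r_s)\le\beta_s/b_s$. Also $n\nu(n)^2\le2\sum_{n/2<i\le n}\nu(i)^2$, and these ranges are disjoint for distinct powers of two. So (F3) gives $\sum_s\beta_s\le2e$. Lemma 8 now reads
$$\|g_s(\vec T)\|_{\rm op}\le((2r_s)!)^2\Big(\frac{w_s}{b_s}\Big)^{(p_s+q_s)/2}\Big(\frac{\beta_s}{w_s}\Big)^{q_s/2}\Big(\frac{2^{s+1}e}{\sqrt{w_s}}\Big)^{p_s}.$$
We multiply each of the four factors over $s$.

- The first product is $e^{o(d)}$, since $r_s\le d^{0.7}$.
- We have $w_s/b_s\le8/\sqrt{dH}$ and $\sum_s(p_s+q_s)\ge d-Md^{0.8}$. So the second is at most $e^{O(d)}(dH)^{-d/4}$.
- Using $u\le e^u$ and $q_s\le w_sd$, the third is at most $\exp(\frac d2\sum_s\beta_s)\le e^{ed}$.
- The logarithm of the fourth is at most $\sum_s\frac d{4s^2H}\,O(s+\log H)=O(d)$.

These bounds are uniform in $\vec T$, so $K(h)\le e^{O(d)}(dH)^{-d/4}$. Finally, Lemma 6 gives $K(h)\le K'(h)\le(32\sqrt k)^dK(h)$. ∎

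### B.4 Proof of Theorem 4

*Upper bound.* For $\theta\ge1$, take $\mathcal M=\mathcal H_d$. Otherwise fix $\theta<\theta'<1$, and put
$$q=\lceil\theta'd\rceil,\qquad n=\lfloor\sqrt d/\log^2d\rfloor.$$
We extend the monomial count of [15] to matrices of unbounded size.

Given an admissible $\vec T$, let $\varphi_1,\dots,\varphi_n$ be orthonormal eigenvectors for the $n$ largest eigenvalues of $\sum_jT_j^2$. Let $\Pi$ project onto their span. Since $\operatorname{tr}\sum_jT_j^2\le k$, we have $\|T_j\Pi^\perp\|_{\rm op}\le\sqrt{k/n}$.

Fix unit vectors $\xi,\zeta$. Insert $\Pi+\Pi^\perp$ in each of the $d-1$ gaps of $\langle\xi,T_{\alpha_1}\cdots T_{\alpha_d}\zeta\rangle$. Write the result as $v(\alpha)+v'(\alpha)$, where $v$ collects the terms with at most $q$ copies of $\Pi^\perp$. For large $d$,
$$|v'(\alpha)|\le2^d(k/n)^{q/2}.$$

In a term of $v(\alpha)$, the copies of $\Pi$ cut $\alpha$ into at least $d-q$ nonempty words. After expanding $\Pi=\sum_a\varphi_a\varphi_a^{\mathsf T}$, each such word $\beta$, of length $l$, contributes a factor
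$$y(a,\beta,b)=\langle\varphi_a,T_{\beta_1}\Pi^\perp T_{\beta_2}\cdots\Pi^\perp T_{\beta_l}\varphi_b\rangle,\qquad0\le a,b\le n.$$
Here $\varphi_0$ means $\xi$ on the left and $\zeta$ on the right.

Thus the vector $v\in\mathbb R^{[k]^d}\cong\mathcal H_d$ is a polynomial in the commuting quantities $y(a,\beta,b)$, and its coefficient vectors do not depend on $\vec T,\xi,\zeta$. Let $\mathcal M$ be their span. Then $\dim\mathcal M\le J$, where $J$ counts the monomials in these quantities with at least $d-q$ factors and total word length $d$.

Put $\delta=1/\log d$ and $z=(1-\delta)/k$. Give the variable $y(a,\beta,b)$ the weight $kz^{|\beta|}\le1-\delta$. Sum the weights of all monomials, and use $-\log(1-u)\le u/\delta$ for $0\le u\le1-\delta$. This gives
$$J\,k^{d-q}z^d\le\prod_{l\ge1}(1-kz^l)^{-(n+1)^2k^l}\le\exp\big(k(n+1)^2/\delta^2\big).$$
Hence $J\le k^qe^{O(d/\log d)}$.

Let $g$ be the orthogonal projection of $h$ onto $\mathcal M$. Then $h-g$ is orthogonal to $v$, and $C(h-g)\le k^{d/2}C(h)$. Therefore
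$$K(h-g)\le k^{d/2}2^d(k/n)^{q/2}C(h)=d^{-\theta'd/4+o(d)}C(h).$$
So $D(d,d^{-\theta d/4})\le k^{\theta'd+o(d)}$. Let $\theta'$ decrease to $\theta$.

*Lower bound.* Fix $0<\theta'<\min(\theta,1)$, and put $m=\lfloor\theta'd\rfloor$. Consider the $k^m$-dimensional space
$$\mathcal E=\{gX_2X_1^{d-m-1}:g\in\mathcal H_m\}.$$
Take matrices with $\|A_j\|_{\rm HS}\le1$ and a unit vector $\zeta$. Adjoin an orthogonal unit vector $\varphi$, and extend the matrices by $A_1\varphi=\varphi$, $A_2\varphi=\zeta$ and $A_j\varphi=0$ for $j>2$.

The extensions have Hilbert–Schmidt norm at most $\sqrt2$. For $h=gX_2X_1^{d-m-1}$ they satisfy $h(\vec A)\varphi=g(\vec A)\zeta$. Hence $K_{\rm HS}(g)\le2^{d/2}K_{\rm HS}(h)$. Theorem 1(1) in degree $m$, together with Lemma 6, gives
$$C(h)=C(g)\le d^{\theta'd/4+o(d)}K(h)\qquad(h\in\mathcal E).$$

By Theorem 1(1), $K$ is a norm on $\mathcal H_d$. If $\dim\mathcal M<k^m$, then (F5) supplies a nonzero $h\in\mathcal E$ whose distance from $\mathcal M$ is $K(h)$. For large $d$ this exceeds $d^{-\theta d/4}C(h)$. So $D(d,d^{-\theta d/4})\ge k^m$. Let $\theta'$ increase to $\min(\theta,1)$.

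The last assertion follows because any fixed exponential accuracy is eventually coarser than $d^{-\theta d/4}$, for every $\theta>0$. ∎

### B.5 Proofs of Proposition 3 and Corollary 5

Given a word $\alpha$ of length $m$, take the vertices $0,\dots,m$. Place the edge $\{t-1,t\}$, with weight $1/2$, in graph number $\alpha_t$. The resulting tuple $\vec S^\alpha$ has row sums at most one, so it is nonexpansive. Only one walk of length $m$ joins $0$ to $m$. Hence
$$h(\vec S^\alpha)_{0,m}=2^{-m}c_\alpha\qquad(h\in\mathcal H_m).\tag{7}$$

*Proof of Proposition 3.* For $k=1$, constant graphons give $|h(t)|\le K(h)$ on $[0,1]$, and (F1) applies.

For general $k$, nonexpansive graph-tuples are closed under scaling by $t\in[0,1]$. So (F1) and (7) give $|c_\alpha|\le14^d\sup_{\vec S}\|h(\vec S)\|_{\rm op}$. There are at most $(d+1)k^d$ words of length at most $d$. ∎

*Proof of Corollary 5.* The right side of (2) equals $\rho^dK(h)$, and the left side is at most $C(h)$. Theorem 1(1) gives the upper bound.

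For the lower bound, take $h$ from Theorem 1(2) and a word $\alpha$ with $|c_\alpha|\ge1$. By (7), $2^{-d}\le\rho_d^{\,d}K(h)$.

If the $S_j$ commute, then $\|h(\vec S)\|_{\rm op}=|h(t)|$ for some joint eigenvalue $t\in[-1,1]^k$. Let $f:[0,1]\to\{\pm1\}$ have mean zero, and put $W_j(x,y)=(1+t_jf(x)f(y))/2$. Then $2T_{W_j}f=t_jf$, so $\|h(2T_{\vec W})\|_{\rm op}\ge|h(t)|$. ∎
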